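# A Single-Exponential Bound on the Number of Sparsest Nonnegative Solutions under Nonnegative Restricted Isometry Conditions

Claude

*Autonomous unpublished manuscript*

Decoding a compressive sensing microarray means finding the sparsest nonnegative solutions of a system $Ax=b$. Qin, Xiu, Kong, and Li introduced nonnegative restricted isometry constants $\delta_s^+$ and used them to guarantee uniqueness. We ask how many solutions there can be when uniqueness fails. Suppose that a $k$-sparse nonnegative solution exists, that $t\ge1$, and that $tk$ is an integer. We prove that $\delta^+_{tk+1}\le\delta<t/(t+2)$ allows at most $C^k$ sparsest solutions, where $C$ depends only on $t$ and $\delta$. Exponentially many solutions occur for every $\delta\ge1/3$, and at $\delta=t/(t+2)$ no bound in terms of $k$ exists. If $\delta_s^+\le\delta<1$ for an order $s\ge4\kappa k^2$, where $\kappa=(1+\delta)/(1-\delta)$, then the largest possible number of solutions lies between $\lfloor\kappa\rfloor^k$ and $(16\kappa)^k$.

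## 1. Introduction

A compressive sensing microarray measures $n$ biological targets with $m\ll n$ probes, each of which responds to several targets [1]. Concentrations are nonnegative, and few targets are present in one sample. With the responses recorded in $A\in\mathbb R^{m\times n}$ and the readings in $b\in\mathbb R^m$, the sample is modeled as a solution of

$$\min\|x\|_0\quad\text{s.t.}\quad Ax=b,\ x\ge0. \tag{$P_0$}$$

The usual substitute for this problem is the linear program

$$\min\|x\|_1\quad\text{s.t.}\quad Ax=b,\ x\ge0. \tag{$P_1$}$$

Most of the theory gives conditions for a unique answer. Donoho and Tanner [2] characterized exact recovery through neighborly polytopes. Wang et al. [3] studied when the feasible set is a single point, and Kueng and Jung [4] obtained robust recovery from 0/1 measurements.

Qin et al. [5] adapted the constants of Candès and Tao [6] to the orthant. Let $\Sigma_s^+$ be the set of nonnegative vectors with at most $s$ nonzero entries. The *nonnegative restricted isometry constant* (NRIC) $\delta_s^+$ and the *nonnegative restricted orthogonality constant* (NROC) $\theta^+_{s,s'}$ are the least nonnegative numbers such that

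$$\big|\|Au\|_2^2-\|u\|_2^2\big|\le\delta_s^+\|u\|_2^2,\qquad |\langle Au,Au'\rangle|\le\theta^+_{s,s'}\|u\|_2\|u'\|_2 \tag{1}$$

for all $u\in\Sigma_s^+$ and all $u'\in\Sigma^+_{s'}$ whose support is disjoint from that of $u$. They proved that every solution of $(P_0)$ is an extreme point of the feasible set [5, Theorem 3]. They also proved that a feasible point with $k$ nonzero entries is the unique solution when $\delta_k^++\theta^+_{k,k}<1$ [5, Theorem 10].

The NRIC differs from the ordinary constant in one important respect. The ordinary condition $\delta_{2k}<1$ forces uniqueness, but the NRIC never tests the difference of two columns. It therefore tolerates targets with identical or nearly identical responses, and $(P_0)$ may have many solutions although $\delta^+_{2k}<1$. *Does the NRIC still limit their number, and how does that number grow with $k$?*

The closest earlier work that we know is by Abo Khamis et al. [7], who introduced list decoding into sparse approximation. They bound the number of approximate sparse representations in terms of coherence, provided that the supports are disjoint or that no column is used too often. Zhao [8] studied the relation between $(P_0)$ and $(P_1)$ when $(P_0)$ has several solutions, without counting them. We know of no dimension-free bound under the NRIC, beyond the uniqueness range, that allows arbitrary overlaps. Overlaps are the main difficulty. The columns in a support can be arbitrarily ill-conditioned, so projecting out the common part of two solutions may destroy the hypothesis.

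Our main result, Theorem 15, bounds the number of $k$-sparse extreme points by $C^k$, with $C$ independent of $k$, $m$, $n$, and $b$. For fixed $t\geq1$ with $tk$ an integer, it holds whenever $\delta^+_{tk+1}$ is bounded by a constant smaller than $t/(t+2)$. It also holds whenever $\delta_k^++t^{-1/2}\theta^+_{k,tk}$ is bounded by a constant smaller than $1$. Neither threshold can be improved, and for $t>1$ exponential growth does occur below both.

Section 2 reduces the count to a question about random sets of columns and gives the extremal examples. Section 3 treats constants of high order, where we determine the base of the exponential up to an absolute factor. For order $n$, it also lists the solutions by linear programming. Section 4 proves the main result.

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|=\|\cdot\|_2$, $a_j$ for the columns of $A$, and $I(x)$ for the support of $x$. The feasible set is $\mathcal S$, and $\mathcal E_k$ is the set of its extreme points with at most $k$ nonzero entries. The optimal value and solution set of $(P_0)$ are $v(P_0)$ and $\operatorname{sol}(P_0)$. Thus $\operatorname{sol}(P_0)\subset\mathcal E_k$ when $v(P_0)\le k$. The random set $R_p\subset[n]$ contains each index independently with probability $p$. For weights $\omega_j\ge0$, we put $\omega(J)=\sum_{j\in J}\omega_j$.

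## 2. Solution Property

Multiplying $A$ and $b$ by the same positive number does not change $\mathcal S$. If $\delta_s^+\le\delta<1$, we may therefore divide by $\sqrt{1-\delta}$ and assume that

$$\|u\|^2\le\|Au\|^2\le\kappa\|u\|^2\quad(u\in\Sigma_s^+),\qquad \kappa=\frac{1+\delta}{1-\delta}. \tag{2}$$

We count extreme points by assigning to them disjoint events that are not too unlikely. This device is familiar from Lubell's proof of Sperner's theorem [9] and from the counting of minimum cuts [10].

**Definition 1.** Let $V$ be a subspace of $\mathbb R^m$. A set $R\subset[n]$ is *$(V,k)$-free* if there is no nonzero $u\in\Sigma_k^+$ with $I(u)\subset R$ and $Au\in V$.

**Lemma 2.** *Let $x\in\mathcal E_k$ and $V=\operatorname{span}\{a_j:j\in I(x)\}$. With probability at least*

$$p^{\|x\|_0}\,\Pr\big(R_p\text{ is }(V,k)\text{-free}\big),$$

*the point $x$ is supported in $R_p$ and is the only $k$-sparse point of $\mathcal S$ supported there.*

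*Proof.* Put $S=I(x)$. The events "$S\subset R_p$" and "$R_p\setminus S$ is $(V,k)$-free" are independent, and the second occurs whenever $R_p$ is $(V,k)$-free. Suppose that both occur, and let $x'\in\mathcal S$ be $k$-sparse and supported in $R_p$. Let $u$ be the part of $x'$ outside $S$. Then

$$Au=b-\sum_{j\in S}x'_ja_j\in V,$$

so $u=0$. The columns on the support of an extreme point are linearly independent. Hence $x'=x$. $\square$

These events are disjoint for different $x$, which gives the following bound.

**Proposition 3.** *Suppose that $\Pr(R_p\text{ is }(V,k)\text{-free})\ge c^k$ for every subspace $V$ of dimension at most $k$. Then $|\mathcal E_k|\le(pc)^{-k}$ for every $b$.*

The next two examples show what an upper bound must allow.

*Example 4.* Let $0\le\delta<1$, and let $A=\sqrt{1-\delta}\,[\mathrm{Id}_k,\dots,\mathrm{Id}_k]$ have $\lfloor\kappa\rfloor$ blocks. A sum of $\lfloor\kappa\rfloor$ nonnegative numbers has its square between the sum of their squares and $\lfloor\kappa\rfloor$ times that sum. Hence $\delta_s^+\le\delta$ for all $s$. For $b=(1,\dots,1)^T$, we have $v(P_0)=k$ and

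$$|\operatorname{sol}(P_0)|=\lfloor\kappa\rfloor^k. \tag{3}$$

For $\delta=1/3$ there are $2^k$ solutions, and every NROC is at most $2/3$ by the Cauchy–Schwarz inequality.

The value $1/3$ is where ambiguity begins at orders $s\ge2k$. Indeed, let $u,u'$ be the positive and negative parts of the difference of two distinct $k$-sparse feasible points. Then $Au=Au'$, and (2) gives

$$2\|u+u'\|^2\le2\|Au\|^2+2\|Au'\|^2=\|A(u+u')\|^2\le\kappa\|u+u'\|^2. \tag{4}$$

Thus $\kappa\ge2$, that is, $\delta\ge1/3$.

*Example 5.* Partition $[n]$, where $n=rk$, into blocks $B_1,\dots,B_r$ of size $k$. Let $\Gamma$ be the matrix with diagonal entries $1$, other entries $0$ within a block, and entries $1/k$ between different blocks. Then

$$x^T\Gamma x=\sum_{i=1}^r\Big(\sum_{j\in B_i}x_j^2-\frac1k\Big(\sum_{j\in B_i}x_j\Big)^2\Big)+\frac1k\Big(\sum_{j=1}^nx_j\Big)^2. \tag{5}$$

Hence $\Gamma$ is positive semidefinite. Its kernel consists of the vectors that are constant on each block and have sum zero.

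Choose $A$ of full row rank with $A^TA=c\,\Gamma$, where $c>0$, and put $b=A\mathbf 1_{B_1}$. Then $\mathcal S$ is the convex hull of $\mathbf 1_{B_1},\dots,\mathbf 1_{B_r}$. So $v(P_0)=k$, and there are $r$ solutions, with $r$ arbitrarily large.

For $u\in\Sigma_s^+$, the inequality $\|u\|_1^2\le s\|u\|^2$ gives

$$\|u\|^2\le u^T\Gamma u\le\Big(1+\frac{s-1}k\Big)\|u\|^2. \tag{6}$$

Let $t\ge1$ with $tk$ an integer. The choice $c=2/(t+2)$ gives $\delta^+_{tk+1}\le t/(t+2)$. The choice $c=1/2$ gives $\delta_k^+\le1/2$ and $\theta^+_{k,tk}\le\sqrt t/2$, because $0\le u^T\Gamma u'\le\|u\|_1\|u'\|_1/k$ for nonnegative vectors with disjoint supports. In that case $\delta_k^++t^{-1/2}\theta^+_{k,tk}\le1$. A related example for approximate representations appears in [7, Lemma 5.1].

## 3. Linear Program Relaxation

In this section we delete columns at random and consider the restricted program

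$$\min\|x\|_1\quad\text{s.t.}\quad Ax=b,\ x\ge0,\ I(x)\subset R. \tag{$P_1^R$}$$

We use a determinant estimate as a tool. It rests on the convexity of the truncated determinant in rank-one directions, which goes back to Šverák [11]. Expected determinants are central in Marcus et al. [12], and Reis and Rothvoss [13, Section 7.1] use a closely related separate convexity argument. We include the short proof.

**Lemma 6.** *Let $y_j$, $j\in J\subset[n]$, be vectors in a Euclidean space. Put $M=\sum_{j\in J}y_jy_j^T$, and suppose that $pM\prec\mathrm{Id}$. Then*

$$\Pr\Big(\sum_{j\in J\cap R_p}y_jy_j^T\prec\mathrm{Id}\Big)\ge\det(\mathrm{Id}-pM). \tag{7}$$

*Proof.* For $\xi\in[0,1]^J$, let $f(\xi)$ be the determinant of $\mathrm{Id}-\sum_j\xi_jy_jy_j^T$ if this matrix is positive definite, and $0$ otherwise. Then $0\le f\le1$.

Fix all coordinates except $\xi_j$, and put $H=\mathrm{Id}-\sum_{i\ne j}\xi_iy_iy_i^T$. If $H$ is not positive definite, then $f=0$ for all $\xi_j$. Otherwise

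$$f=\det H\cdot(1-\xi_j\,y_j^TH^{-1}y_j)_+.$$

So $f$ is convex in each coordinate. Applying Jensen's inequality one coordinate at a time gives $\mathbb Ef(\mathbf 1_{J\cap R_p})\ge f(p,\dots,p)$, which implies (7). $\square$

**Theorem 7.** *Let $\delta_s^+\le\delta<1$ and $\kappa=(1+\delta)/(1-\delta)$.*

*(i) If $s\ge4\kappa k^2$, then $|\mathcal E_k|\le(16\kappa)^k$.*

*(ii) If $s=n$ and $R=R_{1/(4\kappa)}$, then each extreme point $x$ of $\mathcal S$ is the only feasible point of $(P_1^R)$ with probability at least $(8\kappa)^{-\|x\|_0}$. Consequently,*

$$\sum_{x\in\mathcal E_n}(8\kappa)^{-\|x\|_0}\le1. \tag{8}$$

*Proof.* Normalize as in (2). Splitting an $s$-sparse vector $h$ into its positive and negative parts gives $\|Ah\|^2\le2\kappa\|h\|^2$. Fix a subspace $V$, and let $\tilde a_j$ be the orthogonal projection of $a_j$ onto $V$. Then

$$\sum_{j\in J}\tilde a_j\tilde a_j^T\preceq2\kappa\,\mathrm{Id}_V\qquad(|J|\le s). \tag{9}$$

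We also note that a nonzero $u\in\Sigma_s^+$ satisfies

$$\sum_{j\in I(u)}\tilde a_j\tilde a_j^T\prec\mathrm{Id}_V\quad\Longrightarrow\quad Au\notin V. \tag{10}$$

Indeed, the projection of $Au$ onto $V$ then has norm less than $\|u\|\le\|Au\|$.

For (ii), apply Lemma 6 with $J=[n]$, $y_j=\tilde a_j$, and $p=1/(4\kappa)$. By (9) and (10), the set $R_p$ is $(V,n)$-free with probability at least $2^{-\dim V}$. Now use Lemma 2 with $k=n$, where $\dim V=\|x\|_0$. Disjointness of the events gives (8).

For (i), let $\dim V\le k$ and $J=\{j:\|\tilde a_j\|^2>1/(2k)\}$. We have $|J|<s$, since otherwise $s$ members of $J$ would give a sum in (9) with trace greater than $2\kappa k$. Apply Lemma 6 with $y_j=\sqrt2\,\tilde a_j$ and $p=1/(8\kappa)$. With probability at least $2^{-k}$,

$$\sum_{j\in J\cap R_p}\tilde a_j\tilde a_j^T\prec\tfrac12\mathrm{Id}_V.$$

Any $k$ indices outside $J$ contribute at most $\frac12\mathrm{Id}_V$. Hence $R_p$ is then $(V,k)$-free by (10), and Proposition 3 applies. $\square$

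By Example 4, the bases $16\kappa$ and $8\kappa$ are optimal up to an absolute factor. Part (ii) also gives an algorithm.

**Corollary 8.** *Let $\delta_n^+\le\delta<1$ and $0<\varepsilon<1$. Solve $(P_1^R)$ for*

$$\big\lceil(8\kappa)^k\big(k\ln(8\kappa)+\ln(1/\varepsilon)\big)\big\rceil$$

*independent copies $R$ of $R_{1/(4\kappa)}$. With probability at least $1-\varepsilon$, every point of $\mathcal E_k$ occurs among the answers.*

*Proof.* Each point is missed with probability at most $\varepsilon(8\kappa)^{-k}$, and $|\mathcal E_k|\le(8\kappa)^k$ by (8). $\square$

Under this hypothesis, the procedure decides with error probability at most $\varepsilon$ whether a given $k$-sparse extreme point solves $(P_0)$. That question is raised at the end of [5]. However, taking traces in (9) shows that $\delta_n^+\le\delta$ forces $n\le2\kappa m$. We now turn to orders proportional to $k$, which allow much stronger compression.

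## 4. Nonnegative Restricted Property

At low orders, (9) is available only for small sets of columns, and Lemma 6 no longer suffices. We work instead with the following property.

**Definition 9.** Let $K\ge2$ and $\beta=1-1/K$. The matrix $A$ is *$(k,K)$-regular* if

(A1) $\|u\|^2\le\|Au\|^2\le K\|u\|^2$ for all $u\in\Sigma_k^+$;

(A2) for each unit vector $w$, at most $Kk$ indices $j$ satisfy $\langle a_j,w\rangle\ge\beta/\sqrt k$.

The next lemma uses the averaging argument behind the Johnson bound [14], which is also used in [7].

**Lemma 10.** *Let $t\ge1$ with $tk$ an integer. Suppose that one of the following holds:*

*(a) $\delta^+_{tk+1}\le\delta<t/(t+2)$;*

*(b) $\delta_k^++t^{-1/2}\theta^+_{k,tk}\le1-\varepsilon$, where $\varepsilon>0$.*

*Then a positive multiple of $A$ is $(k,K)$-regular, with $K$ depending only on $(t,\delta)$ or on $(t,\varepsilon)$, respectively.*

*Proof.* In case (a), normalize as in (2) and put $\lambda=(\kappa-1)/t$. The hypothesis says that $\lambda<1$. In case (b), divide $A$ by $\sqrt{1-\delta_k^+}$ and put $\kappa=2/\varepsilon$ and $\lambda=1-\varepsilon$. In both cases the inequalities in (2) hold on $\Sigma_k^+$. Set

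$$K=\max\Big\{t+1,\ \frac{4\kappa}{1-\lambda}\Big\}.$$

Then (A1) holds, and $\beta^2\ge1-2/K\ge(1+\lambda)/2$.

Let $J$ be the set of indices in (A2), and let $N=|J|$. We may assume $N\ge(t+1)k$. Let $\mu$ be the average of $\langle a_i,a_j\rangle$ over distinct $i,j\in J$. We claim that $\mu\le\lambda/k$.

In case (a), average the upper bound in (2) over the indicators of the $(tk+1)$-element subsets of $J$. Since $\|a_j\|\ge1$, this gives $1+tk\mu\le\kappa$, as claimed.

In case (b), average the second inequality in (1) over the indicators of disjoint subsets of $J$ of sizes $k$ and $tk$. With the constants of the original matrix, this gives

$$k\mu\le\frac{t^{-1/2}\theta^+_{k,tk}}{1-\delta_k^+}\le\frac{1-\varepsilon-\delta_k^+}{1-\delta_k^+}\le\lambda.$$

It follows in both cases that

$$\frac{N^2\beta^2}k\le\Big\|\sum_{j\in J}a_j\Big\|^2\le N\kappa+\frac{N^2\lambda}k. \tag{11}$$

Hence $N\le2\kappa k/(1-\lambda)\le Kk$. $\square$

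From now until Theorem 15, the matrix $A$ is $(k,K)$-regular and $V$ is a fixed subspace of dimension at most $k$. We set

$$\alpha=1-\frac1{2K},\qquad D=2^{16}K^3,\qquad\gamma=\frac1{4D},$$

and for $z\in\mathbb R^m$ and $T\subset[n]$ we define

$$\Pi(z)=\{j:|\langle a_j,z\rangle|\ge1\},\qquad W_T=V+\operatorname{span}\{a_j:j\in T\}.$$

**Lemma 11.** *For every $z\in\mathbb R^m$ and $|J|\le k$,*

$$\sum_{j\in J}\langle a_j,z\rangle_+^2\le K\|z\|^2. \tag{12}$$

*If $\|z\|\le\sqrt k/\beta$, then $|\Pi(z)|\le2K^2\|z\|^2$.*

*Proof.* Put $u_j=\langle a_j,z\rangle_+$ for $j\in J$, and $u_j=0$ elsewhere. Then $\|u\|^2=\langle Au,z\rangle\le\sqrt K\|u\|\|z\|$, which is (12).

Next let $0<\|z\|\le\sqrt k/\beta$, and let $N$ be the number of indices with $\langle a_j,z\rangle\ge1$. By (A2), $N\le Kk$, and by (12), $\min\{N,k\}\le K\|z\|^2$. Thus $N\le K\min\{N,k\}\le K^2\|z\|^2$. The same holds for $-z$. $\square$

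We will show that a random set of small constant density usually becomes $(V,k)$-free after at most $k$ deletions. Random selection followed by deletion is the scheme of Bourgain and Tzafriri [15]. To decide which indices to delete, we attach a core to each obstruction.

Let $u\in\Sigma_k^+$ be nonzero, with $Au\in V$ and entries $u_{(1)}\ge u_{(2)}\ge\cdots$. Choose $g$ to maximize $g\,u_{(g)}$, and rescale $u$ so that $u_{(g)}=1$. We call the rescaled vector an *obstruction*, and $\{j:u_j\ge1\}$ its *core*. Since $u_{(i)}\le g/i$ for all $i$, the core has exactly $g$ elements. Moreover, at most $g/\tau$ entries are at least $\tau$. Therefore

$$\|u\|^2\le2g^2,\qquad\sum_{j:\,u_j<\tau}u_j^2\le\int_0^\tau2y\cdot\frac gy\,dy=2g\tau\quad(\tau>0). \tag{13}$$

A *system* is a family $u^1,\dots,u^l$ of obstructions with pairwise disjoint cores. Their supports may overlap. The *size* $G$ of the system is the total number of core elements.

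The next lemma says that, once a small set $T$ is known, a short vector in $W_T$ detects a fixed fraction of the remaining mass of a system.

**Lemma 12.** *Let $u^1,\dots,u^l$ be a system of size $G$, with $l=1$ or $G\le2\gamma k$. Let $|T|<G/2$. Let $\bar u^i$ be $u^i$ with its entries in $T$ set to zero, and put*

$$\omega_j=\sum_i(\bar u^i_j)^2,\qquad\rho=\omega([n]),\qquad\eta=\min\Big\{1,\ G\sqrt{\frac D{\rho k}}\Big\}. \tag{14}$$

*Then $\rho>G/2$ and $\eta\ge k^{-1/2}$. Furthermore, some $z\in W_T$ satisfies*

$$\|z\|\le\frac{\eta\sqrt k}\alpha,\qquad\omega(\Pi(z))\ge\frac\rho{4K^3}. \tag{15}$$

*Proof.* More than $G/2$ core elements lie outside $T$, so $\rho>G/2$. By (13), $\rho\le2G^2$, so $\eta\ge k^{-1/2}$. Since $Au^i\in V$, we have $A\bar u^i\in W_T$. We distinguish two cases.

*Case 1: $DG^2\le\rho k$.* Put $M=\sum_i\|A\bar u^i\|^2$, so that $\rho\le M\le K\rho$ by (A1). For the pairs $(i,j)$ with $j\in I(\bar u^i)$, put $y_{ij}=\langle a_j,A\bar u^i\rangle$. By (12),

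$$\sum_{i,j}\bar u^i_jy_{ij}=M,\qquad\sum_{i,j}(y_{ij})_+^2\le KM. \tag{16}$$

Call $\sum_{(i,j)\in\Omega}(\bar u_j^i)^2$ the mass of a set $\Omega$ of pairs. By the Cauchy–Schwarz inequality, a set of mass $\nu$ contributes at most $\sqrt{\nu KM}$ to the first sum in (16).

Let $\tau=\rho/(32KG)$. By (13), the pairs with $\bar u^i_j<\tau$ have mass at most $2G\tau=\rho/(16K)$, so they contribute at most $M/4$. The pairs with $\bar u_j^i\ge\tau$ and $y_{ij}<\tau/4$ satisfy $\bar u^i_jy_{ij}\le(\bar u_j^i)^2/4$, so they also contribute at most $M/4$. The set $\Omega$ of remaining pairs contributes at least $M/2$. Hence it has mass at least $M/(4K)\ge\rho/(4K)$, and $y_{ij}\ge\tau/4$ on it.

Take independent uniform signs $\epsilon_i$, and put

$$z=\frac4\tau\sum_i\epsilon_iA\bar u^i\in W_T.$$

Let $(i,j)\in\Omega$. Whatever the other signs are, at least one value of $\epsilon_i$ puts $j$ in $\Pi(z)$. So the fraction of the mass of $\Omega$ carried by pairs with $j\in\Pi(z)$ has mean at least $1/2$. A variable in $[0,1]$ with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$. Therefore, with probability at least $1/3$,

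$$\omega(\Pi(z))\ge\frac\rho{16K}\ge\frac\rho{4K^3}.$$

Also $\mathbb E\|z\|^2=16M/\tau^2\le DG^2/(4\rho)$. By Markov's inequality, $\|z\|^2\le DG^2/\rho=\eta^2k$ with probability at least $3/4$. Some choice of signs has both properties.

*Case 2: $DG^2>\rho k$.* Here $\eta=1$. Since $\rho>G/2$, we have $G>k/(2D)=2\gamma k$, and so $l=1$. Write $\bar u=\bar u^1$, and put $w=A\bar u/\|A\bar u\|$ and $z=\sqrt k\,w/\alpha$. By (A1),

$$\sum_j\bar u_j\langle a_j,w\rangle=\|A\bar u\|\ge\sqrt\rho.$$

The indices outside $\Pi(z)$ contribute at most $\alpha\|\bar u\|_1/\sqrt k\le\alpha\sqrt\rho$. By (12), those in $\Pi(z)$ contribute at most $\sqrt{K\omega(\Pi(z))}$. Hence $\omega(\Pi(z))\ge(1-\alpha)^2\rho/K=\rho/(4K^3)$. $\square$

The vector $z$ depends on the system. We replace it by a random guess that depends only on a subspace $W$. Draw $\sigma$ uniformly from $(0,1)$, and draw a centered Gaussian vector $y\in W$ with covariance $\sigma\,\mathrm{Id}_W$. Then let $Z(W)$ be a uniformly random subset of $\Pi(y)$. The analysis uses the Gaussian shift argument from the proof of the dual Sudakov inequality [16, Chapter 3].

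**Lemma 13.** *Let $\dim W\le2k$ and $k^{-1/2}\le\eta\le1$, and let $z\in W$ satisfy $\|z\|\le\eta\sqrt k/\alpha$. Let $\omega$ be nonnegative weights that vanish outside a fixed set $R$. Then*

$$\Pr\Big(Z(W)\subset R,\ \ \omega(Z(W))\ge\tfrac14\omega(\Pi(z))\Big)\ge e^{-400K^2\eta k}. \tag{17}$$

*Proof.* Put $\sigma_0=\eta/(48K^2)$, and condition on a value $\sigma\in[\sigma_0/2,\sigma_0]$. Define

$$E=\Big\{h\in W:\ \omega(\Pi(h))\ge\tfrac14\omega(\Pi(z)),\ \ \|h\|\le\sqrt{\eta k}/\beta\Big\}.$$

We first estimate the probability that $z+y\in E$. By symmetry of $y$, each $j\in\Pi(z)$ belongs to $\Pi(z+y)$ with probability at least $1/2$. As in Lemma 12, the first condition in $E$ therefore holds with probability at least $1/3$.

By Markov's inequality, $\|y\|^2\le12\sigma k$ with probability at least $5/6$. In that event,

$$\|z+y\|\le\sqrt{\eta k}\Big(\frac1\alpha+\frac1{2K}\Big)\le\frac{\sqrt{\eta k}}\beta,$$

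because $1/\beta-1/\alpha\ge\alpha-\beta=1/(2K)$. Hence $\Pr(z+y\in E)\ge1/6$.

The density of the law of $z+y$ with respect to the law of $y$ has second moment $e^{\|z\|^2/\sigma}$. Since $\alpha\geq1/2$, the Cauchy–Schwarz inequality gives

$$\Pr(y\in E)\ge\tfrac1{36}e^{-\|z\|^2/\sigma}\ge\tfrac1{36}e^{-384K^2\eta k}. \tag{18}$$

If $y\in E$, then Lemma 11 and $\beta\ge1/2$ give $|\Pi(y)|\le8K^2\eta k$. So $Z(W)=\Pi(y)\cap R$ with conditional probability at least $2^{-8K^2\eta k}$, and then the event in (17) occurs.

The chosen range of $\sigma$ has probability $\sigma_0/2$. Altogether, the probability in (17) is at least

$$\frac\eta{3456K^2}\,e^{-390K^2\eta k}.$$

Finally, $\eta k\ge\sqrt k\ge1$ gives $1/\eta\le e^{\eta k}$ and $3456K^2\le e^{9K^2\eta k}$. This proves (17). $\square$

We now combine the two lemmas. The point is that the values of $\eta$ along a successful sequence of guesses are dominated by a geometric series.

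**Proposition 14.** *There is $p>0$, depending only on $K$, such that $R_p$ is $(V,k)$-free with probability at least $4^{-k}$.*

*Proof.* Call a set $R$ *crowded* if it contains the supports of a system of size at least $\gamma k$. The proof has three steps.

*Step 1: a random search succeeds on every crowded set.* Start with $T=\emptyset$. As long as $|T|<\gamma k/2$, replace $T$ by $T\cup Z(W_T)$, using fresh randomness. If this process stops, call its final state $T_*$. The process does not depend on $R$, and $\dim W_T\le2k$ at every step.

Put

$$q=1-\frac1{16K^3},\qquad C_0=400K^2\sqrt{2D},\qquad C_1=\frac{C_0}{1-\sqrt q}.$$

We claim that every fixed crowded set $R$ satisfies

$$\Pr(\text{the process stops and }T_*\subset R)\ge e^{-C_1k}. \tag{19}$$

Choose a system supported in $R$, of size $G\ge\gamma k$, with as few members as possible. If $l\ge2$, minimality gives $G<2\gamma k$. If $l=1$, then $G\le k$. Thus $G\le k$ in both cases, and Lemma 12 applies at every state at which the process has not stopped.

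Write $\rho(T)$ for the quantity $\rho$ in (14). At such a state $T\subset R$, we have $\eta\le\sqrt{DG/\rho(T)}$. By Lemmas 12 and 13, with probability at least

$$\exp\Big(-400K^2k\sqrt{DG/\rho(T)}\Big), \tag{20}$$

the next state $T'$ satisfies $T'\subset R$ and $\rho(T')\le q\rho(T)$.

We prove the following by induction on $i\ge0$. From any state $T\subset R$ with $\rho(T)\le(G/2)q^{-i}$, the process stops inside $R$ with probability at least

$$\exp\Big(-C_0k\sum_{h=0}^{i-1}q^{h/2}\Big).$$

For $i=0$, the process has already stopped, since otherwise $\rho(T)>G/2$. For $i\ge1$, we may assume that it has not stopped and that $\rho(T)>(G/2)q^{-(i-1)}$. Then (20) is at least $\exp(-C_0kq^{(i-1)/2})$, and the induction hypothesis applies to $T'$. Taking $T=\emptyset$ and $i$ large proves (19).

*Step 2: a random set is rarely crowded.* Put $p_0=\exp(-2(C_1+1)/\gamma)$, and draw $R_{p_0}$ independently of the process. Condition first on $R_{p_0}$ and use (19). Then condition on the process and use $|T_*|\ge\gamma k/2$. We obtain

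$$e^{-C_1k}\Pr(R_{p_0}\text{ is crowded})\le\Pr(\text{the process stops and }T_*\subset R_{p_0})\le p_0^{\gamma k/2}. \tag{21}$$

Hence $R_{p_0}$ is crowded with probability at most $e^{-k}\le1/2$.

*Step 3: deletion.* Suppose that $R_{p_0}$ is not crowded. Choose a system of maximum size supported in it, possibly the empty system, and let $B$ be the union of its cores. Then $|B|<\gamma k\le k$. The core of every obstruction supported in $R_{p_0}$ meets $B$, since otherwise the system could be enlarged. So $R_{p_0}\setminus B$ is $(V,k)$-free.

Now keep each element of $R_{p_0}$ independently with probability $1/2$. The result has the law of $R_p$ with $p=p_0/2$, and it avoids $B$ with conditional probability at least $2^{-k}$. It is therefore $(V,k)$-free with probability at least $2^{-k-1}\ge4^{-k}$. $\square$

We can now state the main result.

**Theorem 15.** *Let $k\ge1$ and $t\ge1$, with $tk$ an integer. Suppose that*

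$$\delta^+_{tk+1}\le\delta<\frac t{t+2}, \tag{22}$$

*or that, for some $\varepsilon>0$,*

$$\delta_k^++\frac{\theta^+_{k,tk}}{\sqrt t}\le1-\varepsilon. \tag{23}$$

*Then $|\mathcal E_k|\le C^k$ for every $b$, where $C$ depends only on $(t,\delta)$ or on $(t,\varepsilon)$, respectively. In particular, $(P_0)$ has at most $C^k$ solutions whenever $v(P_0)\le k$.*

*If $\delta=t/(t+2)$ is allowed in (22), or $\varepsilon=0$ in (23), then the number of solutions is unbounded for every fixed $k$ and $t$.*

*Proof.* By Lemma 10, we may assume that $A$ is $(k,K)$-regular. Propositions 14 and 3 then give $|\mathcal E_k|\le(4/p)^k$, where $p$ depends only on $K$. The last assertion is Example 5. $\square$

For $t>1$, exponential growth cannot be avoided. The matrix of Example 4 with $\delta=1/3$ has $2^k$ solutions and satisfies both (22) and (23), the latter with $\varepsilon=\frac23(1-t^{-1/2})$. At $t=1$, condition (23) is the uniqueness condition of [5, Theorem 10].

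For $t\ge2$, we obtain a complete description of the order of growth. Let $L(k,t,\delta)$ be the supremum of $|\operatorname{sol}(P_0)|$ over all systems $Ax=b$ with $v(P_0)\le k$ and $\delta^+_{tk+1}\le\delta$. By (3), (4), and Theorem 15,

$$L(k,t,\delta)=\begin{cases}1,&0\le\delta<\dfrac13,\\[2mm]2^{\Theta(k)},&\dfrac13\le\delta<\dfrac t{t+2},\\[2mm]\infty,&\delta\ge\dfrac t{t+2},\end{cases} \tag{24}$$

where the implied constants depend only on $t$ and $\delta$.

The middle range includes strongly compressive matrices. If $B$ has ordinary restricted isometry constant less than $1/5$ at order $2k+1$, then a multiple of $[B,B]$ satisfies (22) with $t=2$. Such a matrix $B$ can be obtained at random with $O(k\log(en/k))$ rows.

## 5. Conclusion

The constants of Qin et al. control the solution set of $(P_0)$ well beyond uniqueness. For $t\ge1$, the number of $k$-sparse extreme points is at most singly exponential in $k$, independently of the dimensions, throughout the range $\delta^+_{tk+1}\le\delta<t/(t+2)$. This is exactly the range in which a dimension-free bound exists.

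All our results concern exact data. The base $C$ obtained in Theorem 15 is large: the proof gives $\ln C=O(K^{10})$, with $K$ from Lemma 10. We have proved the optimal base $\Theta(\kappa)$ only for orders at least $4\kappa k^2$ or equal to $n$, and the listing procedure only for order $n$. It remains open whether order $O(\kappa k)$ already gives the base $O(\kappa)$, and whether all solutions can be listed in time $C^k\operatorname{poly}(m,n)$ under (22).
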